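# The group cost of Kantian equilibria in multiagent ski-rental with predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate, Bonchiş and Bogdan asked for an analysis of *Kantian equilibria*, in which all agents run the same program, for multiagent ski-rental with and without predictions. We give one for the total cost of at most $n$ agents who do not observe each other's departures, when the license price $B$ is large in terms of $n$.

Our main result concerns deterministic programs with self-predictions. For every fixed $\mu>1$ such that $\mu(\mu-1)$ is not an integer, the best robustness compatible with consistency $\mu$ is
$$\Theta\big(n^{1/\lceil \mu(\mu-1)\rceil}\big).$$
In particular, any fixed consistency below the golden ratio forces linear robustness. The cause is symmetry. If agents may run different programs, then as $B\to\infty$ the frontier between robustness $\lambda$ and consistency $\mu\le\lambda$ is exactly $(\lambda-1)(\mu-1)=H_n$, the $n$th harmonic number. Without predictions, in the same limit, the optimal ratio is $1+\sqrt{H_n}$ for deterministic programs and $2-\Theta(1/\sqrt{\log n})$ with shared randomness.

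## 1 Introduction

Suppose that several research groups pay daily fees for a piece of software, and could instead pool their money for a site license. Each group has a forecast of its own needs, but does not know whether the others still use the software. If they all delegate the decision to the same purchasing assistant, then its designer must ask which rule works best when everybody follows it. This is Kantian optimization [11, 17].

For a single agent, the value of a forecast is well understood. Consistency $\mu$ (the ratio under a correct forecast) and robustness $\lambda\geq\mu$ (the ratio under any forecast) can be achieved together deterministically, up to rounding, exactly when $(\lambda-1)(\mu-1)\ge1$ [1, 16, 20]. So consistency close to 1 costs only constant robustness.

Istrate, Bonchiş and Bogdan introduced a multiagent ski-rental problem [10] and defined equilibria with predictions for it [9], building on the online games of Engelberg and Naor [6]. They conclude [9] by asking which robustness and consistency parameters are attainable, what the predictionless Kantian equilibria are, and how to add predictions to them. In [10] they point out an obstacle: knowing that the others run your program does not tell you how long they will stay.

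**Contributions.** We measure a profile by the total cost of the group (Section 3 explains why) and study two questions:

> (1) How well can the pledging algorithms of [9] perform when departures are not observed?
>
> (2) How much can self-predictions help a Kantian group?

For large $B$, the answer to question (2) is our main result:

> - For a common deterministic program, the tradeoff is a **staircase** (Theorem 4). Every constant consistency forces robustness polynomial in $n$. The exponent drops from $1$ to $1/2$ at the golden ratio, from $1/2$ to $1/3$ at consistency $2$, and so on.
> - With different programs and the same private predictions, logarithmic robustness suffices. We determine the exact limiting frontier (Theorem 6).

The answer to question (1) provides the baseline:

> - As $B\to\infty$, the optimal deterministic ratio is $1+\sqrt{H_n}$ (Theorem 2). With shared randomness it is $2-\Theta(1/\sqrt{\log n})$ (Theorem 3). Both lower bounds hold for all profiles, and both upper bounds use a common program.

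The closest other model is that of Wang et al. [19], whose cooperating skiers update their thresholds whenever someone leaves. In our problem, a planner who saw departures would face ordinary ski-rental in the accumulated rent, with ratios $2$ and $e/(e-1)$ [12, 13]. Competitive analysis without communication goes back at least to [15]; see [4] for an online aggregation problem.

Several ingredients are borrowed. The harmonic input, and the idea of rescaling equal shares, come from cost sharing for public goods [5, 14, 18]. Arguing about identical copies of an agent is standard for anonymous networks [2], and encoding information in the choice of a round is standard in synchronous computing [7]. To our knowledge the theorems below are new.

**Broader impact.** Symmetry is often treated as a harmless simplification. Here it costs nothing for deterministic agents without predictions. Once the agents hold private predictions, it raises the attainable robustness from $O(\log n)$ to $n^{\Omega(1)}$.

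**Outline.** Sections 2 and 3 fix the model. Section 4 treats the predictionless case. Section 5 defines Kantian equilibria with predictions, Section 6 gives their tradeoff, and Section 7 removes symmetry. The main text explains the ideas, and complete proofs are in the Appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{k\le n}1/k$ and $x_+=\max(x,0)$. The notation $o(1)$ refers to $B\to\infty$ with all other parameters fixed.

Competitive ratios [3] carry no additive constant. An algorithm with predictions is **$\lambda$-robust** if $\mathrm{cost}\le\lambda\cdot\mathrm{OPT}$ for all inputs and all predictions. It is **$\mu$-consistent** if $\mathrm{cost}\le\mu\cdot\mathrm{OPT}$ whenever all predictions are correct. Randomized algorithms are judged by their expected cost on inputs chosen independently of their coins.

## 3 Multiagent Ski-Rental and its Group Cost

**Definition 1 (after [9, 10]).** Agent $i\in[n]$ is active on days $1,\dots,T_i$. Until a license is bought, every active agent makes a nonnegative integer pledge each day. If the day's pledges sum to at least the integer $B$, each agent pays its pledge, the license is bought, and nobody pays again. Otherwise the pledges are void and every active agent pays a rent of 1.

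We allow $T_i=0$, so $n$ is an upper bound on the number of agents who show up.

As in [9, 10], agents learn only whether the license has been bought. A *predictionless algorithm* is therefore a function $f(t)$ giving the pledge on day $t$. An *algorithm with self-predictions* is a function $f(t,\widehat T)$, where $\widehat T$ predicts the agent's own active time. Algorithms may depend on $n$ and $B$. A *pure profile* assigns an algorithm to each agent, and $\Delta_f=(f,\dots,f)$ is a *symmetric* profile.

The **group cost** is the sum of all payments. With $|T|=\sum_iT_i$, its offline optimum is
$$\mathrm{OPT}(T)=\min(B,|T|).$$
Thus proving a ratio $c$ means bounding the cost by both $cB$ and $c|T|$.

**Observation 1.** In [9] an agent is compared with its best *unilateral* offline response. For that benchmark, the common program "pledge $B$ on day $B$" has ratio at most $(2B-1)/(B-1)$. This is asymptotically optimal, since a lone deterministic agent cannot beat $2-1/B$. Yet the group may pay $n(2B-1)$ for a license worth $B$. A Kantian agent evaluates a change of behavior by *everyone*, so we also let everyone change in the offline benchmark.

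From now on, all ratios refer to the group cost.

## 4 Kantian Equilibria: The Predictionless Case

Following [9], a predictionless *Kantian equilibrium* is a symmetric profile whose ratio is smallest among symmetric profiles. We begin with a lower bound that also allows predictions and does not need symmetry.

**Proposition 1.** *Let $B>n$ and $\lambda>1$. Every $\lambda$-robust, $\mu$-consistent pure profile satisfies*
$$\mu-1\ \ge\ \Big(1-\frac nB\Big)\frac{H_n}{\lambda-1}-\frac nB .$$
*This holds for any kind of prediction supplied before day 1, even a prediction of the entire vector $T$.*

**Theorem 2.** *The optimal ratio of a pure predictionless profile is $1+\sqrt{H_n}+o(1)$. The common program $f(t)=\lceil t\sqrt{H_n}\,\rceil$ attains this value, which is therefore also the ratio of Kantian equilibria.*

**Highlights of Proof Ideas.** Robustness prevents $k$ agents from buying much before day $B/((\lambda-1)k)$. If one agent leaves just before each such deadline, the rent adds up to $BH_n/(\lambda-1)$. Setting $\mu=\lambda$ gives the lower bound of Theorem 2. Linear pledges meet all the deadlines at once. $\square$

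### 4.1 Randomized Programs

A *randomized profile* is any distribution over pure predictionless profiles, so coins may be shared. Correlation in Kantian play is discussed in [11].

**Theorem 3.** *Let $n\ge2$.*

*(a) Every randomized profile has ratio at least $2-9/\sqrt{\lfloor\log_2n\rfloor}-2n/B$.*

*(b) Some distribution over symmetric profiles has ratio at most $2-1/(32\lceil\sqrt{H_n}\,\rceil)+o(1)$.*

So as the group grows, the classical gain from $2$ to $e/(e-1)$ disappears, even with unlimited shared randomness.

**Highlights of Proof Ideas.** For (a), the group shrinks through a sparse random sequence of sizes. The remaining agents cannot tell which sizes have occurred. By Jensen's inequality, they can do little better than a memoryless rule. For (b), we start from a memoryless rule and make its early purchase attempts negatively correlated. $\square$

## 5 Kantian Equilibria with Predictions: Definition

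An equilibrium with predictions in [9] is specified by robustness and consistency guarantees, and is called strict when it is also Pareto optimal. We follow the same pattern.

**Definition 2.** Let $f$ be an algorithm with self-predictions. The profile $\Delta_f$ is a **Kantian equilibrium with predictions, with parameters $(\lambda,\mu)$,** if it is $\lambda$-robust and $\mu$-consistent. It is **strict** if its robustness and consistency are Pareto optimal among symmetric pure profiles.

**Example 1.** For $\lambda\ge\mu>1$, define
$$F(t,\widehat T)=\min\{\lambda t,\ \mu\max(t,\widehat T)\}-t,\qquad f_{\lambda,\mu}=\lceil F\rceil. \tag{1}$$
An agent running $f_{\lambda,\mu}$ spends at most $\lambda$ times the number of days it has used. It also spends at most $\mu$ times the number of days it now expects to use. These caps control the ratio against $|T|$. The difficulty is to ensure that the license is bought soon enough.

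## 6 Kantian Equilibria with Predictions: The Optimal Tradeoff

**Theorem 4.** *Fix a real $\mu>1$ and an integer $m\ge1$. There are constants $c,C>0$, depending only on $\mu$ and $m$, such that for all $n$:*

*(a) If $\mu(\mu-1)<m$ and $B\ge Cn$, then every Kantian equilibrium with parameters $(\lambda,\mu)$ has $\lambda\ge c\,n^{1/m}$.*

*(b) If $\mu(\mu-1)>m-1$ and $B\ge Cn^2$, then for some $\lambda\le Cn^{1/m}$ the program $f_{\lambda,\mu}$ gives a Kantian equilibrium with parameters $(\lambda,\mu)$.*

When $\mu(\mu-1)$ is not an integer, both parts apply with $m=\lceil\mu(\mu-1)\rceil$. The first steps of the staircase are:

| Fixed consistency $\mu$ | Optimal robustness |
|---|---|
| $1<\mu<(1+\sqrt5)/2$ | $\Theta(n)$ |
| $(1+\sqrt5)/2<\mu<2$ | $\Theta(n^{1/2})$ |
| $2<\mu<(1+\sqrt{13})/2$ | $\Theta(n^{1/3})$ |
| $(1+\sqrt{13})/2<\mu<(1+\sqrt{17})/2$ | $\Theta(n^{1/4})$ |

**Highlights of Proof Ideas.** An agent must allow for the possibility that the others are copies of itself. This limits its pledge to roughly $\min(\lambda t,\mu\widehat T)$.

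By the second limit, a cohort with total demand just below $B/\mu$ cannot buy. By the first, cohorts that stay much more than $\lambda$ times longer cannot yet help it. With $O(\lambda^m)$ agents the adversary can build $m$ such cohorts, each wasting almost $B/\mu$ in rent. One last agent then forces a further payment of $B$. Hence $\mu$ must be at least about $1+m/\mu$.

For (b), each failed day certifies that a whole range of active times carries demand at most about $B/\mu$. We show that $m-1$ such ranges account for nearly all the cost beyond $B$. $\square$

**Corollary 5.** *Fix $\alpha\in(0,1)$ such that $1/\alpha$ is not an integer. As $n\to\infty$ with $B\ge n^3$, the optimal consistency of an $n^\alpha$-robust Kantian equilibrium tends to*
$$\frac{1+\sqrt{1+4\lfloor1/\alpha\rfloor}}2 .$$

*Proof.* Let $j=\lfloor1/\alpha\rfloor$, so that $1/(j+1)<\alpha<1/j$. For large $n$, part (a) with $m=j$ excludes each fixed $\mu$ with $\mu(\mu-1)<j$. Part (b) with $m=j+1$ attains each fixed $\mu$ with $\mu(\mu-1)>j$. $\square$

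## 7 Using Predictions in Asymmetric Profiles

One might suspect that the staircase arises only because predictions are private. The next result shows that symmetry is essential.

**Theorem 6.** *Fix $n$ and $\lambda\ge\mu>1$. Pure profiles of algorithms with self-predictions can be simultaneously $(\lambda+o(1))$-robust and $(\mu+o(1))$-consistent if and only if*
$$(\lambda-1)(\mu-1)\ge H_n .$$

For $n=1$ this is the known single-agent frontier. By Proposition 1, making all predictions public would not improve it.

**Highlights of Proof Ideas.** Agents with different programs can use the calendar to poll each other. Each day is reserved for one coalition and one list of lower bounds on its members' remaining demands. A member pledges an equal share if its own prediction supports the bound assigned to it. The purchase succeeds only if all members agree, and failed polls cost nothing beyond the rent. $\square$

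## 8 Limitations of this Study

Our results concern the group cost. We do not claim that the profiles we construct resist selfish deviations, and we do not settle the parameter question of [9] for its unilateral benchmark.

Unlike the equilibria with predictions in [9], our agents have no infallible predictor of the others' pledges. Proposition 1 covers a fallible one, while Theorem 4 covers self-predictions only.

Theorem 4 is about deterministic programs. When $\mu(\mu-1)$ equals an integer $j$, it only places the optimal robustness between $\Omega(n^{1/(j+1)})$ and $O(n^{1/j})$. Finally, the polling cycle in Theorem 6 is at least exponentially long in $n$, so that construction needs a very large $B$.

## 9 Conclusions and Open Problems

The single-agent tradeoff between consistency and robustness degrades in two stages. Unobserved departures cost a factor $H_n$. Requiring a common deterministic program then replaces the smooth frontier by a polynomial staircase.

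Several questions remain. What is the optimal robustness exactly at the thresholds? Can the frontier of Theorem 6 be approached with $B$ polynomial in $n$? What is the frontier for randomized programs with predictions? It would also be interesting to treat expiring licenses, as in the Bahncard problem [8].

## Appendix

Throughout, $x_i$ is the number of days on which agent $i$ rents, and $R=\sum_ix_i$ is the total rent.

### A.1 Proof of Proposition 1

Put $a=\lambda-1$ and fix any predictions. Suppose that the pledges of some set of $k$ agents first sum to at least $B$ on day $t$. Consider the input where these agents have active time $t$ and all others are absent. Robustness gives $k(t-1)+B\le\lambda kt$, so
$$t\ge\frac{B-n}{ak}. \tag{2}$$

Now let $u_k=\lceil (B-n)/(ak)\rceil-1$. Take $T_1=u_1+B$ and $T_k=u_k$ for $k\ge2$, with correct predictions. On any day $t\le u_1$, the active set is $[k]$ for some $k$ with $t\le u_k$. By (2), it does not buy.

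After day $u_1$, agent 1 is alone and pays at least $B$, whether it rents or buys. Since $\mathrm{OPT}=B$,
$$\mu B\ge B+\sum_ku_k\ge B+\frac{(B-n)H_n}a-n. \qquad\square$$

### A.2 Proof of Theorem 2

**Lemma 7.** *Suppose that agent $i$ pledges $\lceil F_i(t)\rceil$, where $F_i(0)=0$, $F_i(t)\ge bt$ and $F_i(t)-F_i(t-1)\le a$ for some $a,b>0$. Then:*

1. *$R\le BH_n/b$.*
2. *The total paid for the license is at most $B+n(a+1)$.*
3. *Agent $i$ pays at most $r+F_i(r)$ if the license is bought on a day $r\le T_i$, and pays $T_i$ otherwise. In both cases it pays at most $(a+1)T_i$.*

*Proof.* Order the agents so that $x_1\ge\dots\ge x_n$. If $x_k\ge1$, at least $k$ agents fail to buy on day $x_k$, so $kbx_k<B$. Summing over $k$ gives (1).

The agents active on the purchase day pledged less than $B$ in total on the preceding day (count pledges on day 0 as zero). Each raises its pledge by at most $a+1$, which gives (2).

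For (3), a buyer pays $r-1+\lceil F_i(r)\rceil\le r+F_i(r)\le(a+1)r$. $\square$

Apply the lemma with $a=b=\sqrt{H_n}$. The cost is at most $(1+a)|T|$, and also at most $(1+a)(B+n)$. This proves the upper bound.

A predictionless profile of ratio $\lambda$ is both $\lambda$-robust and $\lambda$-consistent. Proposition 1 then gives $\lambda-1\ge\sqrt{H_n}-o(1)$. $\square$

### A.3 Proof of Theorem 3(a)

We may assume that the ratio is at most 2. Put
$$L=\lfloor\log_2n\rfloor,\qquad \varepsilon_\ell=\frac1{1+\sqrt\ell},\qquad t_\ell=\lfloor\varepsilon_\ell B/2^\ell\rfloor .$$
For $\ell\in[L]$, let $E_\ell$ be the event that the pledge functions of agents $1,\dots,2^\ell$ sum to at least $B$ on some day $t\le t_\ell$.

Consider the input where just these agents show up, each for $t_\ell$ days. Its optimum is $X=2^\ell t_\ell\le\varepsilon_\ell B$. Thus $\Pr(E_\ell)B+(1-\Pr(E_\ell))X\le2X$, which gives
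$$\Pr(E_\ell)\le\frac{\varepsilon_\ell}{1-\varepsilon_\ell}=\frac1{\sqrt\ell}. \tag{3}$$

**The hard input.** Form $J\subseteq[L]$ by including each $\ell$ independently with probability $\varepsilon_\ell$. Let $T_1=2B$. For $i\ge2$, let $T_i=\max\{t_\ell:\ell\in J,\ i\le2^\ell\}$, where an empty maximum is 0. Then $\mathrm{OPT}=B$.

For $\ell\in J$, *phase $\ell$* consists of the days after $\max\{t_j:j\in J,\ j>\ell\}$ up to day $t_\ell$. During this phase, exactly the agents $1,\dots,2^\ell$ are active.

**Survival probabilities.** For $0\le\ell\le L$, let $G_\ell$ be the event that no $E_j$ with $j\in J$ and $j>\ell$ occurs, and put $s_\ell=\Pr(G_\ell)$. We have $-\ln(1-\varepsilon_j)\le1/\sqrt j$. So for $\ell\ge1$, Jensen's inequality and (3) give
$$s_\ell=\mathbb E\prod_{j=\ell+1}^L(1-\varepsilon_j)^{\mathbf 1[E_j]}\ \ge\ \exp\Big(-\sum_{j=\ell+1}^L\frac1j\Big)\ \ge\ \frac\ell L. \tag{4}$$

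**The rent.** Call phase $\ell$ *complete* if $\ell\in J$ and $G_{\ell-1}$ holds. This has probability $\varepsilon_\ell s_\ell-(s_\ell-s_{\ell-1})$. No purchase occurs up to the end of a complete phase, so the rent paid during it is at least
$$\varepsilon_\ell B-2^\ell-\sum_{j\in J,\ j>\ell}2^{\ell-j}\varepsilon_jB .$$

Adding an element to $J$ can only destroy $G_\ell$. Hence $\Pr(\ell,j\in J\text{ and }G_\ell)\le\varepsilon_\ell\varepsilon_js_\ell$ for $j>\ell$. If $R'$ is the rent paid in complete phases, it follows that
$$\frac{\mathbb E R'}B\ge\sum_{\ell=1}^L\Big(\varepsilon_\ell^2s_\ell-\varepsilon_\ell(s_\ell-s_{\ell-1})-\varepsilon_\ell^3s_\ell\Big)-\frac{2n}B .$$

Note that $\varepsilon_\ell-\varepsilon_{\ell+1}=\varepsilon_\ell\varepsilon_{\ell+1}/(\sqrt\ell+\sqrt{\ell+1})\le\varepsilon_\ell^3$. Summation by parts therefore gives
$$\sum_{\ell=1}^L\varepsilon_\ell(s_\ell-s_{\ell-1})\le\varepsilon_{L+1}+\sum_{\ell=1}^L\varepsilon_\ell^3s_\ell .$$

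Since $\varepsilon_\ell\le1/2$ and $\ell\varepsilon_\ell^2=(1-\varepsilon_\ell)^2$, inequality (4) implies $\varepsilon_\ell^2(1-2\varepsilon_\ell)s_\ell\ge(1-4\varepsilon_\ell)/L$. Also $\sum_{\ell\le L}\varepsilon_\ell\le2\sqrt L$. Altogether,
$$\mathbb E R'/B\ge1-9/\sqrt L-2n/B .$$

In addition to $R'$, the group pays at least $B$: either it buys, or agent 1 rents on days $B+1,\dots,2B$. Some fixed value of $J$ therefore gives the claimed ratio. $\square$

### A.4 Proof of Theorem 3(b)

**A continuous process.** Let $h=\lceil\sqrt{H_n}\,\rceil$, $\delta=1/(32h)$ and $\theta=1-\delta$. Give $(0,\infty)\times[n]$ the product of Lebesgue and counting measure. The set $A=\{(t,k):kt\le1/h\}$ has measure $H_n/h\le h$.

Form a random point set $\Pi$ from two independent sources:

- $h$ independent trials, each producing a point with density $\theta/h$ on $A$, and no point with the remaining probability;
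- a Poisson process of intensity $1+4\delta$ outside $A$.

For $y_1\ge\dots\ge y_n\ge0$, let $D=\{(t,k):0<t\le y_k\}$, which has measure $Y=\sum_k y_k$. Let $\sigma$ be the earliest time of a point in $\Pi\cap D$, or $\infty$ if there is none. Define
$$\Gamma=\mathbf 1[\sigma<\infty]+\sum_k\min(y_k,\sigma).$$
We claim that
$$\mathbb E\,\Gamma\le(2-\delta)\min(1,Y). \tag{5}$$

Let $D_s$ be the initial part of $D$, in time, that has measure $s$. Let $p(s)=\Pr(\Pi\cap D_s=\emptyset)$. The sum in $\Gamma$ has expectation $\int_0^Yp(s)\,ds$. If $D_s$ has measure $u$ inside $A$ and $v=s-u$ outside, then
$$p(s)=(1-\theta u/h)^he^{-(1+4\delta)v}\le e^{-\theta s-4\delta(u^2+v)} .$$
Here we used $\ln(1-z)\le-z-z^2/2$ and $\theta^2/(2h)\ge4\delta$. There are three cases.

- **$Y\le1/h$.** Since $ky_k\le Y$, we have $D\subseteq A$. So $\mathbb E\,\Gamma\le\theta Y+Y=(2-\delta)Y$.
- **$1/h<Y\le1$.** Here $\int_0^Ye^{-\theta s}ds\le Y-Y^2/4\le(1-8\delta)Y$, while $\Pr(\sigma<\infty)\le(1+4\delta)Y$.
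- **$Y>1$.** Since $u^2+v\ge s-1/4$, we get $\mathbb E\,\Gamma\le1+e^\delta/(1+3\delta)\le2-\delta$.

This proves (5).

**The discrete program.** Assume $B\ge n^2$. Let $\tau_k$ be the earliest time of a point $(t,j)\in\Pi$ with $j\le k$, so that $\tau_1\ge\dots\ge\tau_n>0$. Put $d_k=\lceil B\tau_k\rceil+n-k$, so that $d_1>\dots>d_n\geq 1$. The common program pledges $\lceil B/k\rceil$ on day $d_k$, and 0 on all other days.

Order the input so that $T_1\ge\dots\ge T_n$. Fewer than $k$ agents cannot buy on day $d_k$. So the purchase occurs on day $d_k$ for the largest $k$ with $T_k\ge d_k$, if there is one. Exactly $k$ agents are then active, and they pay at most $B+n$ for the license.

Set $y_k=\max_{j\ge k}(T_j-n+j)_+/B$. This sequence is nonincreasing, and $0\le T_k-By_k\le n$. If $T_k\ge d_k$ then $y_k\ge\tau_k$. Conversely, if $y_k\ge\tau_k$ then $T_j\ge d_j$ for some $j\ge k$. The two conditions therefore have the same largest solution $k$, and for it $\sigma=\tau_k$. If they have no solution, then $\sigma=\infty$.

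With a purchase, the cost is at most $B\Gamma+n^2+n$, and $\Gamma\ge1$. Without one, it equals $B\Gamma+\xi$, where $\xi=|T|-BY\in[0,n^2]$. Put $c'=(2-\delta)(1+2n^2/B)$. By (5), the expected cost is at most $c'\min(B,BY)+\xi$. This is at most $c'|T|$, and also at most $c'B+n^2$. $\square$

### A.5 Proof of Theorem 4(a)

Let $\Delta_f$ be $\lambda$-robust and $\mu$-consistent.

**Lemma 8.** *If $k\in[n]$, $1\le t\le U$ and $k\min(\lambda t,\mu U)<B$, then $f(t,U)<B/k$.*

*Proof.* Suppose that $f(t,U)\ge B/k$. Let exactly $k$ agents show up, all with prediction $U$. If they stay for at least $t$ days, they buy the license and pay at least $B$. With active times $t$, robustness gives $B\le\lambda kt$. With active times $U$, consistency gives $B\le\mu kU$. This contradicts the hypothesis. $\square$

Choose an integer $q\ge1$ with $\mu(\mu-1)<mq/(q+1)$, and let $K=\lceil2q\lambda\rceil$. Suppose, for a contradiction, that $(q+1)K^m\le n$.

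**The hard input.** Cohort 0 is one agent with active time $2B$. For $1\le j\le m$, cohort $j$ consists of $qK^j$ agents with active time
$$U_j=\Big\lceil\frac B{\mu(q+1)K^j}\Big\rceil-1 .$$
Since $K\ge2$, cohorts $0,\dots,j-1$ together have at most $2qK^{j-1}$ members. In particular, we use at most $qK^m+2qK^{m-1}\le n$ agents. All other agents are absent, and all predictions are correct.

**No purchase occurs by day $U_1$.** Take a day $t\le U_1$, and let $j$ be the largest index with $t\le U_j$. The active cohorts are $0,\dots,j$.

- For cohort $j$, apply Lemma 8 with $k=(q+1)K^j$, which satisfies $k\mu U_j<B$. The cohort pledges less than $qB/(q+1)$ in total.
- For cohorts $0,\dots,j-1$, apply it with $k=2q(q+1)K^{j-1}$. Here $k\le(q+1)K^j/\lambda\le n$, so $k\lambda t\le(q+1)K^jU_j<B$. These cohorts pledge less than $B/(q+1)$ in total.

Together the pledges are less than $B$.

**The cost.** Cohorts $1,\dots,m$ rent throughout their active times. After day $U_1<B$, the remaining agent pays at least $B$ more. As $\mathrm{OPT}=B$, consistency gives
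$$\mu B\ge B+\sum_{j=1}^mqK^jU_j\ge B+\frac{mqB}{\mu(q+1)}-n .$$
Hence $\mu(\mu-1)\ge mq/(q+1)-\mu n/B$. For $B\ge Cn$ with $C$ large enough, this contradicts the choice of $q$.

Therefore $n<(q+1)K^m\le(q+1)(3q\lambda)^m$, that is,
$$\lambda>\frac1{3q}\Big(\frac n{q+1}\Big)^{1/m}. \qquad\square$$

### A.6 Proof of Theorem 4(b)

Since $\mu(\mu-1)>m-1$, we can choose an integer $q\ge\max\{2,\,m/(\mu-1)\}$ such that $\nu=\mu-1/q$ satisfies
$$1+\frac{m-1}\nu+\frac4q\le\mu. \tag{6}$$
Note that $\nu\ge1$. Put
$$\lambda=2\mu q(qn)^{1/m},\qquad a=\lambda-1\ge\frac\lambda2,\qquad\rho=\frac{\mu q}\lambda=\frac1{2(qn)^{1/m}} .$$
Take $C$ large enough that $\lambda\le Cn^{1/m}$, and that $B\ge Cn^2$ implies $n\lambda+2qn\le B/q$.

**Robustness.** For every prediction, the function $F$ in (1) satisfies Lemma 7 with this $a$ and with $b=\mu-1$. So the cost is at most $\lambda|T|$. Since $H_n\le1+\ln n\le mn^{1/m}$, it is also at most
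$$B+n\lambda+\frac{BH_n}{\mu-1}\le(2+qn^{1/m})B\le\lambda B .$$

**Consistency.** Assume that $\widehat T_i=T_i$ for all $i$. By Lemma 7(3) and (1), agent $i$ pays at most $\mu T_i$. It remains to bound the cost by $\mu B$.

Call day $t$ *quiet* if no purchase occurs on or before it, and define
$$W(t)=\{i:\ qt\le T_i\le\lambda t/\mu\}.$$
An agent in $W(t)$ is active on day $t$ and pledges at least $\mu T_i-t\ge\nu T_i$. Therefore
$$\sum_{i\in W(t)}T_i\le B/\nu\qquad\text{for every quiet day }t. \tag{7}$$

If there is no purchase, let $t_0=\lceil B/a\rceil$. If the purchase is on day $r$, let $t_0=r-1$. This is at least 1, because pledges on day 1 total at most $n\lambda<B$.

In both cases $t_0\le B/a+1$. To see this in the second case, note that some agent active on day $r$ must have raised its pledge since day $t_0$. An agent with $\lambda t_0\ge\mu T_i$ lowers its pledge instead. So some active agent has $\lambda t_0<\mu T_i$. It pledged at least $at_0$ on the quiet day $t_0$, and hence $at_0<B$.

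Define $t_j=\lceil\rho t_{j-1}\rceil$ for $j\ge1$. These days lie in $[1,t_0]$, so they are quiet. As $\rho\le1/2$, induction gives $t_j\le\rho^jB/a+2$. We split the agents into three classes.

*Short agents, with $T_i<qt_{m-1}$.* Since $q/a\le2\rho$, their rent is at most
$$nqt_{m-1}\le2n\rho^mB+2qn\le B/q+2qn .$$

*Intermediate agents, with $qt_{m-1}\le T_i<qt_0$.* Since $\lambda t_j/\mu\ge qt_{j-1}$, they all belong to $W(t_1)\cup\dots\cup W(t_{m-1})$. By (7), their rent is at most $(m-1)B/\nu$.

*Long agents, with $T_i\ge qt_0$.* We bound their rent together with the total paid for the license.

- Suppose there is a purchase. Each long agent rents for $t_0$ days, and pledges at least $(q-1)t_0$ on the quiet day $t_0$. Their rent is thus at most $B/(q-1)\le2B/q$. The license costs at most $B+n\lambda$.
- Suppose there is none. An agent with $T_i>\lambda t_0/\mu$ would be active on day $t_0$ and would pledge at least $at_0\ge B$, which is impossible. So all long agents lie in $W(t_0)$, and their rent is at most $B/\nu\le B$.

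In both cases, adding up and using (6) gives
$$\mathrm{cost}\le B+\frac{(m-1)B}\nu+\frac{3B}q+n\lambda+2qn\le\mu B. \qquad\square$$

### A.7 Proof of Theorem 6

Necessity follows from Proposition 1. For sufficiency, put $a=\lambda-1$ and $b=\mu-1$, so that $ab\ge H_n$. If $a=b$, Theorem 2 applies. Assume $a>b$, which implies $a>1$, and let $B\ge n^2$. Below, $O(1)$ denotes a quantity bounded independently of $B$, the input and the predictions.

**The profile.** Set
$$\gamma=\min(1,a-b),\qquad\gamma_0=\frac{a-b}{a\mu}<\gamma,\qquad t_k=\frac B{ak}.$$
Note that $\sum_kt_k\le bB$. Let $Z$ be the set of multiples of $(\gamma-\gamma_0)/n$ in $[0,\gamma]$.

A *label* is a pair $(S,z)$ with $\emptyset\ne S\subseteq[n]$, $z\in Z^S$ and $\sum_{i\in S}z_i\ge\gamma_0$. The number $M$ of labels does not depend on $B$. Assign labels to days cyclically.

On a day $t$ with label $(S,z)$, where $|S|=k$, agent $i$ pledges $\lceil B/k\rceil$ if $i\in S$, $t\ge t_k$, and
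$$(\widehat T_i-t_k)_+\ge z_iB\quad\text{or}\quad t>\widehat T_i .$$
Otherwise it pledges 0. A purchase occurs exactly when all members of $S$ are active and pledge. It then costs at most $B+n$.

**The rent, for arbitrary predictions.** Renumber the agents so that $x_1\ge\dots\ge x_n$. Let $k$ be the largest index with $x_k\ge t_k+M$, or 0 if there is none. If $k\geq1$, then
$$\sum_{i\le k}(\widehat T_i-t_k)_+<\gamma B. \tag{8}$$
Otherwise, round each $\min\{\gamma,(\widehat T_i-t_k)_+/B\}$ down to an element $z_i$ of $Z$. Then $([k],z)$ is a label, and it would have succeeded by day $t_k+M$.

Moreover, for every $i$,
$$x_i\le\max(t_i,\widehat T_i)+M. \tag{9}$$
Otherwise, agents $1,\dots,i$ rent through a full cycle of days after $\max(t_i,\widehat T_i)$. The label on $[i]$ with $z_i=\max Z\ge\gamma_0$ and all other entries 0 would have succeeded in that cycle.

For $i\le k$ we have $\max(t_i,\widehat T_i)\le t_i+(\widehat T_i-t_k)_+$. For $i>k$ we have $x_i<t_i+M$. So (8) and (9) give
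$$R\le(b+\gamma)B+O(1)=\min(a,\mu)B+O(1). \tag{10}$$

**Runs without a purchase.** The cost is $R=|T|$. By (10), the ratio is at most $\mu+o(1)$, which meets both guarantees.

**Robustness in runs with a purchase.** Suppose that label $(S,z)$, with $|S|=s$, succeeds on day $r$. Then $|T|\ge st_s=B/a$. So $\mathrm{OPT}\ge B/a$, and additive $O(1)$ terms change the ratio by $o(1)$.

The cost is at most $R+B+n$. This is at most $(1+a)|T|+n$, and by (10) it is also at most $(1+a)B+O(1)$.

**Consistency in runs with a purchase.** Now let the predictions be correct. No active agent has outlived its prediction, so $T_i-t_s\ge z_iB$ for all $i\in S$. This condition does not depend on the day. The label therefore succeeds at its first occurrence from $t_s$ onward, and $r\le t_s+M$.

Members of $S$ rent for the maximum number of days, $r-1$, so we may take $S=[s]$. We claim that $x_j\le t_j+M$ for all $j$. For $j\le s$, this follows from $r\le t_s+M$. If it failed for some $j>s$, the label on $[j]$ obtained by padding $z$ with zeros would have succeeded while all its members were still renting. Hence $R\le bB+O(1)$, and the cost is at most $\mu B+O(1)$.

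Finally,
$$\sum_{i\in S}T_i\ge st_s+\gamma_0B=\frac{(1+a)B}{a\mu},$$
whereas the members of $S$ pay at most
$$s(t_s+M)+B+n=\frac{(1+a)B}a+O(1).$$
Every other agent pays at most its active time. So the cost is also at most $\mu|T|+O(1)$. $\square$
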